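# Robust Logistic Regression and Classification in $r$ Rounds: The Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic regression and linear classification with Gaussian covariates in $\mathbb R^p$. There are $\lambda$ arbitrary outliers per inlier, and the data may be inspected, through averages, only $r$ times. We prove that the best possible estimation error is $\min\{1,\lambda p^{\alpha_r}\}$ up to logarithmic factors, where
$$\alpha_1=\tfrac12,\qquad \alpha_r=\tfrac14\left(\tfrac23\right)^{r-2}\quad(r\ge2).$$
A polynomial-time procedure attains this error by trimming the covariates and maximizing the correlation with the labels. The lower bound places no restriction on computation. It follows that tolerating a constant fraction of outliers takes $(1\pm o(1))\log_{3/2}\log p$ rounds. The same exponents hold under local privacy, with short messages, and for robust Gaussian mean estimation.

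## 1 Introduction

Feng, Xu, Mannor and Yan [12] proposed a robust logistic regression method, RoLR, which discards covariates of large norm and then maximizes a trimmed correlation. Its appeal is economy, since simple sums replace iterated likelihood maximization. Their error bound has no polynomial factor of $p$ in its outlier term. However, its proof takes the retained covariates to have norm of order $\sqrt{\log(pn)/n}$, where $n$ is the sample size. Standard Gaussian covariates have norm about $\sqrt p$, and the same step then gives $\lambda\sqrt p$.

Later algorithms remove the factor $\sqrt p$ by returning to the data many times. Each return is a round of communication when the data are distributed or private. We determine how much robustness every additional round buys.

Table 1: Exponent of $p$ in the error after $r$ rounds.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
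| Spectral dimension reduction | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 |
| Optimal (Theorems 1 and 2) | 1/2 | 1/4 | 1/6 | 1/9 | 2/27 | 4/81 |

The lower bound concerns learners that see the data through approximate averages, private reports or short messages. It does not restrict a learner that holds the raw sample.

## 2 Related Works

The correlation estimator is due to Plan and Vershynin [20]. Efficient robust estimation in high dimension began with [5, 19], and [9] treats halfspaces. The spectral dimension reduction of [19, 1] uses $O(\log p)$ stages. Shrinking the dimension by a factor $p^{1/r}$ per stage instead gives the first row of Table 1. Filters with polylogarithmically many iterations appear in [10, 7], and filters based on higher-degree polynomials in [9, 18, 2]. Finishing with a net in a small subspace, as we do in Corollary 1, is an idea from [6].

Statistical queries [17] were related to local privacy in [16]. One-round lower bounds for distribution-free classification were proved in [4, 3], and [3] asks for bounds against several rounds. Hiding a direction by matching moments is the method of [8, 3]. Our construction also uses the closeness of small corners of random orthogonal matrices to Gaussian matrices [15], in a pointwise form proved below. To our knowledge, the optimal exponent as a function of $r$ has not been determined before.

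## 3 Robust Logistic Regression in $r$ Rounds

### 3.1 Problem setup

We write $\gamma$ for the standard Gaussian measure on the space at hand, $G$ for a standard normal variable, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor.

An inlier has $x\sim\gamma$ in $\mathbb R^p$ and $y\in\{\pm1\}$, with
$$\mathbb E[y\mid x]=\theta(\langle\beta^*,x\rangle),\qquad\|\beta^*\|=1.$$
The link $\theta:\mathbb R\to[-1,1]$ is odd and nondecreasing, and $\eta=\mathbb E\,G\theta(G)>0$. Logistic regression is $\theta(t)=\tanh(t/2)$, and classification is $\theta=\operatorname{sign}$. Either link may be rescaled, or averaged over Gaussian noise in its argument, as in [12].

The label is uniform and independent of $z=yx$, which has law
$$P=(1+\theta(\langle\beta^*,z\rangle))\,\gamma.$$
Thus $P\le2\gamma$, the mean of $P$ is $\eta\beta^*$, and its even moments are those of $\gamma$. With a known outlier-to-inlier ratio $\lambda\in(0,1]$, the observed $z$ has law
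$$D=\frac{P+\lambda Q}{1+\lambda},$$
where $Q$ is an arbitrary probability measure.

An **$r$-round algorithm of size $N$** submits in each round at most $N$ functions of $(x,y)$ with values in $[-1,1]$. It receives their expectations, each with an arbitrary error of at most $1/N$. The functions may depend on the answers from earlier rounds.

### 3.2 Algorithm

Define the symmetric Hermite tensors $H_j(z)$ by
$$\sum_j\langle H_j(z),u^{\otimes j}\rangle/j!=e^{\langle u,z\rangle-\|u\|^2/2}.$$
For a symmetric tensor $A$ of order $j$, write $A(z)=\langle A,H_j(z)\rangle$. For a set $K$, put $T_j(K)=\int_KH_j\,dQ$.

The algorithm has a dimension $d$ and a parameter $\xi\le\lambda$. Except in Section 8, $d=p$ and $\xi=\lambda$. To *trim $K$ by* a polynomial $q\ge0$ is to replace $K$ with
$$K\cap\{q\le\Lambda\,\mathbb E_\gamma q\},\qquad\Lambda=(C_r\log(2d/\xi))^{C_r}.$$

**Algorithm 1.** Put $n_t=2^{r+1-t}$. Obtain $K_1$ by trimming $\mathbb R^d$ by $\|z\|^2$. For $t=1,\dots,r$, do the following.

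1. Query the moments of $(1+\lambda)1_{K_t}D$ up to degree $n_t$. Subtract the Gaussian moments and divide by $\lambda$ to estimate the even moments of $1_{K_t}Q$.
2. If $t=r$, output the unit vector $\hat\beta$ maximizing the estimated correlation $\int_{K_r}\langle\hat\beta,z\rangle\,dD$, and stop.
3. If $t=1$, let $\hat M$ be the estimate of $\int_{K_1}z^{\otimes n_2}dQ$. Obtain $K_2$ by trimming $K_1$ by $\langle\hat M,z^{\otimes n_2}\rangle+\|z\|^{n_2}$.
4. If $t\ge2$, put $\omega=d^{2\alpha_t}$. For $1\le i\le j\le n_{t+1}$, view the estimate $\hat T_{2i}$ of $T_{2i}(K_t)$ as a $d^i\times d^i$ matrix. Let $(\mu_a,U_a)$ be its eigenvalues above $\omega^{2j/3}$ and their unit eigenvectors. Obtain $K_{t+1}$ by trimming $K_t$ by every
$$q_{ij}(z)=\sum_a\mu_a\sum_{l=0}^i\|\nabla^lU_a(z)\|^2.$$

All the trimming polynomials are even, so trimming never uses the labels.

### 3.3 Performance guarantee

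**Theorem 1.** For every $r\ge1$ there is $C$ such that Algorithm 1 has size and running time at most $(2p/\lambda)^C$, and
$$\|\hat\beta-\beta^*\|\le\frac{C\lambda}{\eta}\,p^{\alpha_r}\log^C(2p/\lambda).$$

**Theorem 2.** For every $r\ge1$ there are $c,C>0$ with the following property. Let $p\ge C$ and $N\le\exp(p^c)$. Fix any link, any $\lambda\in(0,1]$, and any randomized $r$-round algorithm of size $N$. Then there are $\beta^*$, outliers and valid answers for which, with probability at least $1/3$,
$$\|\hat\beta-\beta^*\|\ge\min\left\{1,\frac{\lambda p^{\alpha_r}}{\log^C(pN)}\right\}.$$

**Corollary 1.** Fix the link, $\lambda\in(0,1]$ and $\epsilon\in(0,1)$, and let $p$ be large.

(a) An algorithm of polynomial size and running time, with at most $(1+\epsilon)\log_{3/2}\log p$ rounds, has error at most $C\lambda$. Here $C$ depends only on $\epsilon$ and the link.

(b) Every algorithm of size $\exp(\log^{O(1)}p)$, with at most $(1-\epsilon)\log_{3/2}\log p$ rounds, has error at least $1$ with probability at least $1/3$ on some instance.

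**Corollary 2.** Suppose that $n$ users hold independent samples. Each sends one message, in one of $r$ rounds, by a rule that may depend on earlier rounds. Theorem 2 holds with $N=ne^\varepsilon$ if the messages are $\varepsilon$-locally private, and with $N=n2^B$ if they have $B$ bits. For fixed $\varepsilon$, the bound of Theorem 1 is attained with probability $0.99$ by polynomially many users sending one private bit each.

**Corollary 3.** Theorems 1 and 2, without the factor $1/\eta$, also hold for estimating $\mu$ when $P=\mathcal N(\mu,I)$ and $\|\mu\|\le1$.

## 4 Technical lemmas for proving Theorem 1

### Tools: Hermite identities and hypercontractivity

Let $A$ be symmetric of order $j$, and let $A_i$ be its $d^i\times d^{j-i}$ flattening. Then $\mathbb E_\gamma A(z)^2=j!\|A\|^2$. The tensor $\nabla^lA(z)$ is $j!/(j-l)!$ times the contraction of $A$ with $H_{j-l}(z)$. Multiplying two generating functions gives
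$$A(z)^2=\sum_{i=0}^j(j-i)!\binom ji^2\langle A_iA_i^\top,H_{2i}(z)\rangle,\tag{S.1}$$
$$\langle U\otimes B,H_j(z)\rangle=\sum_{l\ge0}\frac{(-1)^l}{l!}\langle\nabla^lU(z),\nabla^lB(z)\rangle,\tag{S.2}$$
where $U$ and $B$ are symmetric and their orders sum to $j$.

Hypercontractivity [14] states that $\|q\|_{L^s(\gamma)}\le(s-1)^{k/2}\|q\|_{L^2(\gamma)}$ for $s\ge2$ and $\deg q\le k$. With Hölder's inequality it gives $\|q\|_{L^2(\gamma)}\le3^k\|q\|_{L^1(\gamma)}$. Hence each trimming removes Gaussian mass at most $(\xi/2d)^{C'}$, where $C'$ is as large as we wish once $C_r$ is large.

Since $P\le2\gamma$, Cauchy–Schwarz shows that trimming barely changes the inlier moments. Polynomial size therefore suffices for all estimates in Step 1 to have Euclidean error at most $1$.

In the analysis of Algorithm 1, $\lesssim$ hides factors $\Lambda^{O_r(1)}$.

**Lemma S.1.** For $j\le n_2$ we have $\|T_j(K_2)\|\lesssim d^{j/4}$.

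*Proof.* Put $n=n_2$ and $q_0(z)=\int_{K_1}\langle z,z'\rangle^ndQ(z')$. The polynomial in Step 3 lies between $q_0$ and $q_0+2\|z\|^n$. Its Gaussian mean is $\lesssim d^{n/2}$, so $q_0\lesssim d^{n/2}$ on $K_2$. By Hölder's inequality,
$$\Big\|\int_{K_2}z^{\otimes j}dQ\Big\|^2=\iint_{K_2\times K_2}\langle z,z'\rangle^j\,dQ\,dQ\lesssim d^{j/2}.$$
Finally, $H_j(z)$ is a linear combination of the symmetrized tensors $z^{\otimes(j-2i)}\otimes I^{\otimes i}$, and $\|I\|=d^{1/2}$. $\square$

**Lemma S.2.** Let $\omega\ge1$. Suppose that $\|T_{2i}(K)\|\lesssim\omega^i$ and $\|\hat T_{2i}-T_{2i}(K)\|\lesssim\sqrt\omega$ for $1\le i\le j$. Then the set $K'$ produced by Step 4 satisfies $\|T_j(K')\|\lesssim\omega^{j/3}$.

*Proof.* Put $s=\omega^{2j/3}$ and $A=T_j(K')$. For each $i$, the eigenvalues used in $q_{ij}$ have sum at most $\|\hat T_{2i}\|^2/s$. Thus $q_{ij}\lesssim\omega^{2i}/s$ on $K'$.

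By Cauchy–Schwarz and (S.1),
$$\|A\|^4=\Big(\int_{K'}A(z)\,dQ\Big)^2\le\int_KA(z)^2dQ\lesssim s\|A\|^2+\sum_{i=1}^j\sum_a\mu_a\|A_i^\top U_a\|^2.\tag{S.3}$$
The first term on the right accounts for $i=0$, the remaining eigenvalues, and the estimation error.

For a suitable symmetric unit tensor $B$ of order $j-i$,
$$\|A_i^\top U_a\|=\int_{K'}\langle U_a\otimes B,H_j\rangle\,dQ.$$
Applying (S.1) to the entries of $\nabla^lB(z)$ gives $\int_K\|\nabla^lB(z)\|^2dQ\lesssim\omega^{j-i}$. By (S.2) and Cauchy–Schwarz,
$$\sum_a\mu_a\|A_i^\top U_a\|^2\lesssim\omega^{j-i}\int_{K'}q_{ij}\,dQ\lesssim\frac{\omega^{j+i}}s\le s^2.$$
Substitution in (S.3) yields $\|A\|^2\lesssim s$. $\square$

## 5 Proof of Theorem 1

*Proof.* We claim that
$$\|T_j(K_t)\|\lesssim d^{j\alpha_t}\qquad(j\le n_t).\tag{S.4}$$
For $t=1$ this follows from $\|z\|^2\lesssim d$ on $K_1$. Lemma S.1 gives the case $t=2$. Lemma S.2 gives each later case, because $\alpha_{t+1}=2\alpha_t/3$.

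Let $\hat m$ be the last round's estimate of $(1+\lambda)\int_{K_r}z\,dD$. Then $\|\hat m-\eta\beta^*-\lambda T_1(K_r)\|\le\lambda$. The output is $\hat m/\|\hat m\|$, whose distance from $\beta^*$ is at most $2\|\hat m-\eta\beta^*\|/\eta$. Now use (S.4) with $j=1$.

All tensors have bounded order, and the Gaussian means have explicit formulas. The running time is therefore polynomial. $\square$

## 6 Technical lemmas for proving Theorem 2

The adversary will draw secrets $W_1,\dots,W_r$ and arrange that round $i$ reveals nothing beyond $W_i$. The $i$th group of outliers looks like the inliers until $W_i$ is known. It is also spread widely enough to cancel the low moments of the next group.

The exponent depends on how much dimension this takes. We use measures on $b\times m$ matrices with a large symmetry group acting on the right. Short sums of tensor products can cancel their moments. Reshaped into square matrices, these sums have operator norm about $b^{3/4}$, so they can be hidden in a Gaussian matrix with about $b^{3/2}$ rows. The resulting measure has the same kind of symmetry, and the step can be repeated.

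### Tools: polynomials and random matrices

Put $\ell=\lceil\log^2(pN)\rceil$ and $k=\ell^2$. Assume that $p$ is large, $r\le\log p$, and all dimensions are at most $p$. Fix a base dimension $L\ge k^{12}$.

A quantity is *negligible* if it is at most $e^{-c\ell}$. Multiplication by $(pN)^{O(1)}$, and hence by $2^{O(r)}$, preserves this property. A *test* is a function bounded by $1$ in absolute value. It is *$\epsilon$-smooth* if it lies within $\epsilon$, in $L^2(\gamma)$, of a polynomial of degree at most $k$.

Besides Gaussian concentration, we use four standard facts.

- **Markov's inequality.** On a fixed interval, a polynomial of degree at most $k$ satisfies $\|q'\|_\infty\le Ck^2\|q\|_\infty$, and hence $\|q\|_\infty\le Ck^2\|q\|_1$.
- **Singular values [21].** With probability at least $1-2e^{-u^2/2}$, the singular values of a Gaussian $b\times m$ matrix, $m\le b$, lie within $\sqrt m+u$ of $\sqrt b$.
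- **Corners [11].** If $m'+m\le b$, the $m'\times m$ corner $Y$ of a Haar matrix in $O(b)$ has density proportional to $\det(I-Y^\top Y)^{(b-m'-m-1)/2}$ on $\|Y\|_{\rm op}<1$.
- **Invariants [13].** The $O(d)$-invariant tensors of order $j$ are spanned by products of Kronecker deltas, indexed by the pairings of $\{1,\dots,j\}$. Consequently, a polynomial in a matrix $Y$ that is invariant under left orthogonal multiplication is a polynomial in $Y^\top Y$ of at most half the degree.

### Channels

A channel of shape $(n,m',m,b)$ takes an input $X=(X_1,\dots,X_n)$ with $X_a\in\mathbb R^{m'\times m}$. The input is *admissible* if $\|X_a\|_{\rm op}\le\sqrt b$ for all $a$. Other inputs are replaced by zero.

The secret $W$ consists of independent uniform $b\times m'$ matrices $W^a$ with orthonormal columns. The output is
$$Z_a=\Big(W^aX_a/\sqrt b+U_a(I-X_a^\top X_a/b)^{1/2}\Big)R_a,\qquad a=1,\dots,n.$$
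Here $U_a$ has $m$ uniform orthonormal columns orthogonal to $W^a$. The matrix $R_a$ is the square root of the Gram matrix of a Gaussian $b\times m$ matrix. These are drawn independently for every sample, whereas $W$ stays fixed.

We use only shapes with $m'=m$ or $n=m=1$, and we require
$$b\ge k^6\max\{\sqrt n\,m'm,\;Lm\}.\tag{S.5}$$

Write $\mathcal C$ for the channel's action on measures and $\mathcal C^*$ for its action on functions. We also regard $W$ as the isometry $X\mapsto(W^aX_a)_a$. An admissible input is recovered by the *readout*
$$\pi(Z)_a=\sqrt b\,(W^a)^\top Z_a(Z_a^\top Z_a)^{-1/2}.$$
Let $J$ be the law of $\pi(Z)$ when $Z\sim\gamma$. The two polar factors of a Gaussian matrix are independent, so the channel is the conditional law of $Z$ given $\pi(Z)$. That is,
$$\mathcal C(fJ)=(f\circ\pi)\gamma.\tag{S.6}$$

**Lemma S.3.** Every channel has the following properties.

(a) For each input, the output law averaged over $W$ is $\gamma$. For fixed $W$, multiplying $X_a$ on the right by an orthogonal matrix does the same to $Z_a$ in law.

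(b) There is a *good set* of admissible inputs on which $1/2\le dJ/d\gamma\le2$. Its complement has mass at most $e^{-20k}$ under both $J$ and $\gamma$.

(c) For each unit vector $e$ in the input space,
$$|\langle We,Z\rangle-\langle e,\pi(Z)\rangle|\le C/(k^2\sqrt L)$$
outside a set of negligible Gaussian measure.

(d) If $\deg q\le k$, then $\mathcal C^*q$ agrees on admissible inputs with a polynomial $\tilde q$ of degree at most $k$. If a test $\phi$ satisfies $\|\phi-q\|_{L^2(\gamma)}\le\epsilon$, where $e^{-k}\le\epsilon\le1$, then $\|\mathcal C^*\phi-\tilde q\|_{L^2(\gamma)}\le2\epsilon$.

*Proof.* (a) The bracket in the definition of $Z_a$ has orthonormal columns. After averaging over $W$, its law is invariant under left rotations. The second assertion follows from the invariance of $U_a$ under right multiplication and of $R_a$ under conjugation.

(b) By the corner formula, $\Psi=\log(dJ/d\gamma)$ is a constant plus $\sum\psi(\sigma^2)$. The sum runs over the $nm$ singular values of the $X_a$, and
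$$\psi'(u)=\frac{m'+m+1-u}{2(b-u)}.$$

Suppose first that $m'=m$. Let $\mathcal B$ be the convex set where $\|X_a\|_{\rm op}^2\le Cmk$ for all $a$. The singular value bound and the formula for $\pi$ show that both measures give $\mathcal B^c$ mass at most $e^{-21k}$. On $\mathcal B$,
$$\|\nabla\Psi\|\le C\sqrt n\,m^2k^{3/2}/b\le k^{-4}.$$
Extend $\Psi$ from $\mathcal B$ with the same Lipschitz constant. By Gaussian concentration, the extension is within $0.1$ of its mean outside a set of Gaussian mass $2e^{-ck^8}$. Since $J$ has mass one, this mean is at most $0.2$. Cauchy–Schwarz then shows that the exceptional part of $\mathcal B$ also has $J$-mass $e^{-\Omega(k^8)}$.

Suppose next that $n=m=1$. Both measures give mass at least $1-e^{-21k}$ to the shell $|\|X\|^2-m'|\le Ck\sqrt{m'}$. On this shell $\Psi$ varies by at most $Ck^2m'/b$.

In both cases, $\Psi$ is within $0.1$ of a constant on a set of nearly full mass for both measures. The density ratio on that set therefore lies in $[1/2,2]$.

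(c) With $X=\pi(Z)$, the difference equals $\sum_a\langle e_a(R_a/\sqrt b-I),X_a\rangle$. Except with negligible probability, $\|R_a/\sqrt b-I\|_{\rm op}\le C\sqrt{mk/b}$ for all $a$. The variable $X$ is independent of the $R_a$, and its law is at most $2\gamma$ on the good set. A Gaussian tail bound gives $Ck\sqrt{m/b}$. Now use (S.5).

(d) Averaging over $U_a$ makes $q$ an invariant polynomial in $U_a(I-X_a^\top X_a/b)^{1/2}$. The Gram matrix of this variable is $I-X_a^\top X_a/b$, which proves the first assertion.

By (S.6), $\|\mathcal C^*\phi-\tilde q\|_{L^2(J)}\le\epsilon$. The $L^2(\gamma)$ error on the good set is thus at most $\sqrt2\epsilon$. On its complement, hypercontractivity bounds the $L^2(\gamma)$ norm of $\tilde q$ by $3^{k/2}e^{-5k}\|\tilde q\|_{L^2(\gamma)}$. It follows that $\|\tilde q\|_{L^2(\gamma)}\le3$. The total error is at most $\sqrt2\epsilon+4e^{-4k}\le2\epsilon$. $\square$

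### Masks

A probability measure $\nu$ *masks* $\mu$ if
$$\Big|\int q\,d\mu\Big|\le2\int|q|\,d\nu\qquad\text{whenever }\deg q\le k.$$
By Hahn–Banach, there is then a function $g$ with $|g|\le2$ such that $g\nu$ and $\mu$ have the same moments up to degree $k$. We take the $g$ of least $L^2(\nu)$ norm, which depends measurably on those moments.

A *flat vector* in $\mathbb R^d$ is of one of two kinds. It is a vector of independent signs, or it is $d^{1/4}$ times a Haar matrix in $O(\sqrt d)$, when $d$ is a square. Both kinds are symmetric and isotropic, and satisfy $\mathbb E\langle a,u\rangle^4\le C\|a\|^4$.

**Lemma S.4.** Let $\mathbb R^m=\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_s}$, with $m=1$ if $s=0$. Identify $\mathbb R^b\otimes\mathbb R^m$ with $b\times m$ matrices. Constants below may depend on $s$.

(a) Suppose that all $d_i\ge k^2$. Consider the probability measures $\mu$ that are invariant under $O(d_1)\times\dots\times O(d_s)$ and satisfy $\int\|Z\|_{\rm op}^jd\mu\le(C\sqrt b)^j$ for $j\le k$. A single measure $\nu$ masks all of them. It is supported on sums of at most $k$ terms
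$$tA\,u\otimes w^1\otimes\dots\otimes w^s,\qquad|t|\le1,\quad A=k^Cb^{1/2}m^{-1/4},$$
with flat factors of whichever kind we choose. It is invariant under tensor products of linear maps that preserve the laws of the factors.

(b) Consider the probability measures $\mu$ that are invariant under coordinate sign changes in each $\mathbb R^{d_i}$, and whose column norms have $j$th moments at most $(C\sqrt b)^j$ for $j\le k$. A single measure supported on $\|X\|^2\le k^Cmb^2$ masks all of them.

*Proof.* Let $q_j$ be the homogeneous parts of $q$, and let $B_j$ be their symmetric multilinear forms. Fix $j\ge1$ and $w_1,\dots,w_j\in\mathbb R^m$. Take independent flat vectors $u_l\in\mathbb R^b$ and a uniform $t\in[-1,1]$. Put $X=tA\sum_lu_l\otimes w_l$. We claim that
$$\|B_j(\cdot\otimes w_1,\dots,\cdot\otimes w_j)\|\le(k^C/A)^j\,\mathbb E|q(X)|.\tag{S.7}$$

The left side is the $L^2$ norm of $B_j(u_1\otimes w_1,\dots,u_j\otimes w_j)$. By induction on $j$ and Minkowski's inequality, its $L^4$ norm is at most $C^j$ times its $L^2$ norm. By Hölder's inequality, its $L^2$ norm is then at most $C^j$ times its $L^1$ norm. Polarization with random signs bounds this $L^1$ norm by $\mathbb E|q_j(\sum_lu_l\otimes w_l)|$. Markov's inequality in $t$ extracts $q_j$ from $q$ at a cost $k^{Cj}$. This proves (S.7).

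For each $1\le j\le k$, we will choose a law for $(w_1,\dots,w_j)$ so that the resulting law $\nu^{(j)}$ of $X$ satisfies
$$\Big|\int q_j\,d\mu\Big|\le2^{-j}\int|q|\,d\nu^{(j)}.\tag{S.8}$$
If symmetry forces the $j$th moment to vanish, we take $\nu^{(j)}=\delta_0$. The mask gives weight $2^{-j-1}$ to $\nu^{(j)}$ and the remaining weight, at least $1/2$, to the origin.

(a) View $\int Z^{\otimes j}d\mu$ as a $b^j\times m^j$ matrix. Its operator norm is at most $(C\sqrt b)^j$. By invariance it equals $\sum_\tau a_\tau\delta_\tau^\top$. Here $\tau$ runs over the at most $j^{sj}$ choices of one pairing for each factor, and $\delta_\tau$ is the corresponding product of Kronecker deltas.

In dimension $d$, the Gram matrix of the pairings has nonnegative entries, diagonal $d^{j/2}$, and row sums $d(d+2)\cdots(d+j-2)$. For $d\ge j^2$ these sums are at most $1.5\,d^{j/2}$. Hence the Gram matrix of the $\delta_\tau$ is at least $2^{-s}m^{j/2}I$, and
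$$\|a_\tau\|\le2^{s/2}(Cb^{1/2}m^{-1/4})^j.$$

Choose $\tau$ uniformly and let $w_l=w_l^1\otimes\dots\otimes w_l^s$. The factors are flat, with $w_l^i=w_{l'}^i$ when the $i$th pairing joins $l$ and $l'$, and independent otherwise. Given $\tau$, we have $\mathbb E\,w_1\otimes\dots\otimes w_j=\delta_\tau$. Therefore
$$\Big|\int q_j\,d\mu\Big|\le\sum_\tau\|a_\tau\|\;\mathbb E\big[\|B_j(\cdot\otimes w_1,\dots,\cdot\otimes w_j)\|\,\big|\,\tau\big].$$
Now (S.7) gives (S.8), provided the power of $k$ in $A$ is large enough.

(b) Split $\int Z^{\otimes j}d\mu$ into blocks indexed by $j$-tuples of columns. Each block has norm at most $(C\sqrt b)^j$. A block vanishes unless, in every factor, each index occurs an even number of times. There are at most $j^{sj}m^{j/2}$ such tuples.

Let $w_1,\dots,w_j$ be the basis vectors of a uniformly chosen such tuple. Then (S.7) gives (S.8) with $A=k^C\sqrt{mb}$, and $\|X\|\le kA\sqrt b$. $\square$

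### Towers

A *tower of height $h$ from $\mathbb R^b$ to $\mathbb R^{b'}$* consists of spaces $V_h=\mathbb R^b,\dots,V_0=\mathbb R^{b'}$, channels $\mathcal C_i$ from $V_i$ to $V_{i-1}$, and fixed probability measures $\nu_i$ on the admissible inputs of $\mathcal C_i$. We require that

- $\nu_h$ masks every probability measure under which the norm is distributed as under $\gamma$;
- $\nu_i$ masks $\mathcal C_{i+1}\nu_{i+1}$ for $i<h$, whatever the secret of $\mathcal C_{i+1}$;
- $\mathcal C_1$ has $n=m=1$.

The output norm of $\mathcal C_1$ is distributed as under $\gamma$, so towers can be stacked.

**Lemma S.5.** For each $h\ge1$ there is $C_h$ with the following property. If $b\ge\max\{L,k^{C_h}\}$ is a power of $2^{2^h}$ and
$$b'\ge k^{C_h}b^{2(3/2)^{h-1}},$$
then there is a tower of height $h$ from $\mathbb R^b$ to $\mathbb R^{b'}$.

*Proof.* For $h=1$, use Lemma S.4(a) with $s=0$ and sign vectors. The mask has $\|X\|^2\le k^Cb^2$, so the shape $(1,b,1,b')$ works.

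For $h\ge2$, let $K$ be a large power of $k$. We build the tower outward in three stages. At each stage, the moment hypotheses of Lemma S.4 hold because $Z_a^\top Z_a$ has the same law as under $\gamma$.

*Stage 1: $h-2$ square channels.* Start from $(b_0,m_0)=(b,1)$. On $\mathbb R^{b_i}\otimes\mathbb R^{m_i}$, use Lemma S.4(a) with orthogonal factors. Read each tensor product as a Kronecker product of square matrices. It has side $m_{i+1}=\sqrt{b_im_i}$, and the mask satisfies
$$\|X\|_{\rm op}\le kA(b_im_i)^{1/4}\le k^Cb_i^{3/4}.$$
Let $b_{i+1}$ be $Kb_i^{3/2}$ rounded up to a power of $2^{2^h}$, and use the shape $(1,m_{i+1},m_{i+1},b_{i+1})$. The mask is admissible. By induction $m_i^2\le b_i$ and $b_i/m_i\ge L$, since
$$b_{i+1}\ge Km_{i+1}^2,\qquad b_{i+1}/m_{i+1}\ge Kb_i/\sqrt{m_i}\ge KL.$$
These inequalities also give (S.5).

The mask is invariant under right multiplication by Kronecker products of orthogonal matrices. By Lemma S.3(a), so is the output. All factor dimensions are iterated square roots of the $b_i$, and are integers at least $k^2$. Thus Lemma S.4(a) applies again.

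*Stage 2: one coordinatewise channel.* For $i=h-2$, use Lemma S.4(a) with sign factors. The mask has $n=b_im_i$ coordinates, each at most $kA$ in absolute value. Use the shape $(n,1,1,\bar b)$ with $\bar b=\lceil Kb_i/\sqrt{m_i}\rceil$. The mask is admissible, and (S.5) follows from $m_i^2\le b_i$ and $b_i/m_i\ge L$. The output is invariant under coordinate sign changes in each factor of $\mathbb R^n$.

*Stage 3: one vector channel.* Lemma S.4(b) masks this output by a measure with
$$\|X\|^2\le k^Cn\bar b^2\le k^{C'}b_{h-2}^3\le k^{C_h}b^{2(3/2)^{h-1}}.$$
The shape $(1,n\bar b,1,b')$ satisfies (S.5) and completes the tower. $\square$

### Cancelling the signal

Fix a tower of height $r-1$ from $\mathbb R^L$ to $V_0=\mathbb R^{p-1}$. For $r=1$, take $L=p-1$ and no channels. Let the channels have independent secrets $W_1,\dots,W_{r-1}$ and readouts $\pi_1,\dots,\pi_{r-1}$. Let $W_r=v$ be an independent uniform unit vector in $\mathbb R^L$. Put $\mathcal W=W_1\cdots W_{r-1}$ and $u=\mathcal Wv$.

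For $\zeta\in\mathbb R^L$, write $c(\zeta)=\langle v,\zeta\rangle/\|\zeta\|$. Define the probability measure
$$\mu_v=F(c(\zeta))\,\gamma,\qquad F(c)\propto(1-c^2)^{-(L-3)/2}\,1\{|c|\le1/2\}.$$
Under $\mu_v$, the cosine $c$ is uniform on $[-1/2,1/2]$ and independent of the norm. The norm is distributed as under $\gamma$. Moreover $\mathbb E_v\mu_v=\gamma$.

Let $\mathcal T$ be the Ornstein–Uhlenbeck kernel on $V_0$ that multiplies Hermite degree $j$ by $e^{-j/\ell}$. For every test $\phi$, the test $\mathcal T\phi$ is $e^{-\ell}$-smooth. Set
$$\mathcal K_i=\mathcal T\mathcal C_1\cdots\mathcal C_i,\qquad M_i=\mathcal K_i\nu_i\quad(i<r),\qquad M_r=\mathcal K_{r-1}\mu_v.$$
Each $M_i$ is a probability measure determined by $W_1,\dots,W_i$.

A random signed measure $\Delta$ is *$i$-invisible* if $\mathbb E|\int\phi\,d\Delta|$ is negligible, uniformly over fixed tests $\phi$ and fixed values of $W_1,\dots,W_{i-1}$.

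**Lemma S.6.** For $i<r$ there is a signed measure $S_i$ of total mass one, determined by $W_1,\dots,W_{i+1}$, such that $|S_i|\le2M_i$ and $M_{i+1}-S_i$ is $i$-invisible.

*Proof.* Write $M_{i+1}=\mathcal K_i\mu$, where $\mu$ is $\mathcal C_{i+1}\nu_{i+1}$ or $\mu_v$. Choose $|g|\le2$ so that $g\nu_i$ matches the moments of $\mu$ up to degree $k$. Set $S_i=\mathcal K_i(g\nu_i)$.

By Lemma S.3(d), the test $\psi=\mathcal K_{i-1}^*\phi$ is within $\epsilon=2^re^{-\ell}$ of a polynomial $q$ of degree at most $k$. Let $\tilde q$ be the polynomial associated with $\mathcal C_i^*q$. Moment matching gives
$$\Big|\int\phi\,d(M_{i+1}-S_i)\Big|\le\int|\mathcal C_i^*\psi-\tilde q|\,d\mu+2\int|\psi-q|\,d(\mathcal C_i\nu_i).$$
Averaging over $W_{i+1}$ replaces $\mu$ by $\gamma$ in the first term. Averaging over $W_i$ replaces $\mathcal C_i\nu_i$ by $\gamma$ in the second. The expectation is at most $4\epsilon$. $\square$

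The labels depend on a linear function of the covariates, whereas the readouts are nonlinear. The next lemma reconciles the two.

**Lemma S.7.** Let $\mathbb Ef(G)=0$ and $\mathbb Ef(G)^2\le1$. There is a signed measure $S_r$ such that $f(\langle u,z\rangle)\gamma-S_r$ is $r$-invisible and
$$|S_r|\le\kappa M_r,\qquad\kappa=C2^rk^5/\sqrt L.$$

*Proof.* *Step 1: removing high degrees.* Let $f^>$ be the part of $f$ of Hermite degree above $\ell$. The functions $f^>(\langle u,\cdot\rangle)$ for two values $v,v'$ have inner product at most $|\langle v,v'\rangle|^\ell$ in absolute value. Multiply each by the sign of its inner product with $\phi$, average over $v$, and apply Cauchy–Schwarz. This gives
$$\mathbb E_v\Big|\int\phi\,f^>(\langle u,z\rangle)\,d\gamma\Big|\le\big(\mathbb E|\langle v,v'\rangle|^\ell\big)^{1/2}\le(\ell/L)^{\ell/4}.$$
The remaining part of the signal is $\mathcal T(\tilde f(\langle u,z\rangle)\gamma)$, where $\tilde f$ has mean zero and $L^2$ norm at most $e$.

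*Step 2: matching moments.* On $\mathbb R^L$, let $\sigma$ be $\tilde f(\langle v,\zeta\rangle)\gamma$ restricted to $|\langle v,\zeta\rangle|\le k$ and $|\|\zeta\|-\sqrt L|\le k$. The restriction discards negligible total variation.

In this region, the Gaussian conditional density of $\langle v,\zeta\rangle$ given $\|\zeta\|$ is $1+O(k^3/\sqrt L)$ times the standard normal density. At each radius, $\sigma$ therefore induces a signed measure in $c$ with total variation $O(1)$, total mass $O(k^3/\sqrt L)$, and support in $|c|\le2k/\sqrt L$.

Let $\deg q\le k$. Averaged over the orthogonal maps fixing $v$, it becomes at each radius a polynomial of degree at most $k$ in $c$. Markov's inequality on $[-1/4,1/4]$ gives
$$\Big|\int q\,d\sigma\Big|\le\frac{Ck^5}{\sqrt L}\int_{|c|\le1/4}|q|\,d\mu_v.$$
By Hahn–Banach, $\sigma$ has the same moments up to degree $k$ as some $g\mu_v$, where $|g|\le Ck^5/\sqrt L$ and $g$ vanishes for $|c|>1/4$.

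On $V_0$, put $\zeta=\mathcal W^\top z$ and $S'=g(\zeta)F(c(\zeta))\gamma$. The test $\mathbb E_\gamma[\mathcal T\phi\mid\zeta]$ is $e^{-\ell}$-smooth, and its approximating polynomial cancels in $\sigma-g\mu_v$. The remainder is negligible against $\sigma$ by Cauchy–Schwarz. It is negligible on average against $g\mu_v$ because $\mathbb E_v\mu_v=\gamma$. Hence $f(\langle u,z\rangle)\gamma-\mathcal TS'$ is $r$-invisible.

*Step 3: domination.* Let $\zeta'=\pi_{r-1}\circ\dots\circ\pi_1(z)$. Apply Lemma S.3(b) at every level, and Lemma S.3(c) to the images of the $L$ basis vectors. Outside a set of negligible Gaussian measure, all successive readouts are good and
$$\|\zeta-\zeta'\|\le Cr/k^2\le k^{-1/2},\qquad\|\zeta\|\ge\sqrt L/2.$$
The angle $\vartheta$ between $\zeta$ and $\zeta'$ is then at most $C/\sqrt{kL}$.

Consider the joint probability measure $F(c(\zeta))\gamma(dz)\,dv$. Under it $z\sim\gamma$, and given $z$, the part of $v$ orthogonal to $\zeta$ has a uniform direction. Except with negligible probability,
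$$|c(\zeta')-c(\zeta)|\le\vartheta^2+C\vartheta\sqrt{k/L}\le C/L.$$
Let $\mathcal G$ be the event that all these statements hold. Since $\log F$ is $L$-Lipschitz on $[-1/2,1/2]$, we have $F(c(\zeta))\le CF(c(\zeta'))$ on $\mathcal G$ whenever $|c(\zeta)|\le1/4$.

On the other hand, (S.6) and Lemma S.3(b) give
$$\mathcal C_1\cdots\mathcal C_{r-1}\mu_v\ge2^{-r}1_{\mathcal G}F(c(\zeta'))\,\gamma.$$
So $S_r=\mathcal T(1_{\mathcal G}S')$ satisfies $|S_r|\le\kappa M_r$. It differs from $\mathcal TS'$ by negligible expected total variation. $\square$

## 7 Proof of Theorem 2

*Proof.* We first show that a tower of height $r-1$ from $\mathbb R^L$ to $\mathbb R^{p-1}$ forces error at least
$$\min\Big\{1,\frac{c\lambda\sqrt L}{4^rk^5}\Big\}.\tag{S.9}$$
Give the outliers a uniform label independent of $z$. Every query then reduces to a test of $z=(s,z')\in\mathbb R\times V_0$.

*The inliers.* Let $W_{r+1}=\varsigma$ be an independent uniform sign. For $0<\rho\le\pi/2$, put $\beta^*=(\cos\rho,\ \varsigma u\sin\rho)$. Write the inlier density as
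$$1+f_0(s)+a(s)f_{s,\varsigma}(\langle u,z'\rangle),$$
where $f_0(s)$ and $a(s)$ are the mean and standard deviation of $\theta(s\cos\rho+G\sin\rho)$. Lemma S.7 applies to $f_{s,\varsigma}$.

We claim that $\mathbb Ea(s)\le3\rho$. The link is a mixture, of total weight at most one, of threshold functions $\operatorname{sign}(\cdot-t)$. For one threshold the standard deviation is at most $\sqrt2e^{-w^2/4}$, where $w=(s\cos\rho-t)/\sin\rho$. Its mean over $s$ is at most $2\tan\rho$. Since also $a\le1$, the claim follows.

*The outliers.* Put $c_i=2^{r-i}\kappa$. For each $s$, take $S_r$ from Lemma S.7 and define
$$O_s=(c_rM_r-S_r)+\sum_{i<r}c_{i+1}(2M_i-S_i).$$
This is a positive measure of mass at most $2^{r+1}\kappa$. Choose
$$\rho=\min\{\pi/2,\ \lambda/(3\cdot2^{r+1}\kappa)\}.$$
Let $\lambda Q$ be $a(s)\gamma(ds)O_s(dz')$, completed to mass $\lambda$ by an atom at the origin.

Set $\Delta_i=c_{i+1}(M_{i+1}-S_i)$ for $i<r$, and $\Delta_r=f_{s,\varsigma}(\langle u,z'\rangle)\gamma-S_r$. Each $\Delta_i$ is $i$-invisible, and
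$$f_{s,\varsigma}(\langle u,z'\rangle)\gamma+O_s=c_1M_1+\sum_{j=1}^r\Delta_j.\tag{S.10}$$

*The answers.* Define $D_i$ like $D$, but keep only the terms $j<i$ in the sum in (S.10), and adjust the atom so that the total mass is one. This is a probability measure, because
$$c_1M_1+\sum_{j<i}\Delta_j=c_iM_i+\sum_{j<i}c_{j+1}(2M_j-S_j)$$
is positive and has mass $c_1$. It depends only on $W_1,\dots,W_i$. Integrating over $s$ shows that $D-D_i$ is $i$-invisible. The difference between the two atoms is controlled by applying invisibility to the constant test.

Answer the queries of round $i$ with their expectations under $D_i$. By induction, those queries depend only on $W_1,\dots,W_{i-1}$ and the algorithm's randomness. By invisibility, each answer is off by more than $1/N$ with negligible probability. So all $rN$ answers are valid with probability $1-o(1)$. In the exceptional case, answer truthfully.

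The output of the simulated run is independent of $\varsigma$, and the two values of $\beta^*$ are $2\sin\rho$ apart. The error is therefore at least $\sin\rho$ with probability at least $1/2-o(1)$. Fixing the secrets by averaging proves (S.9).

*The exponent.* For $r=1$ we have $L=p-1$. For $r\ge2$, apply Lemma S.5 with $h=r-1$, $b'=p-1$, and the largest permitted $b=L$. Then
$$\sqrt L\ge p^{\frac14(2/3)^{r-2}}/k^{C}.$$
The lower bounds required of $L$ hold when $\log N\le p^c$ and $c$ is small. Substitution in (S.9) completes the proof. $\square$

## 8 Proof of Corollary 1

*Proof of (b).* Fix a large $h$, and let $L$ be $\exp((\log p)^{\epsilon/2})$ rounded to a power of $2^{2^h}$. Since $k$ is polylogarithmic, Lemma S.5 gives towers of height $h$ that multiply the logarithm of the dimension by at most $(3/2)^{h+2}$. We can stack
$$\frac{(1-\epsilon/2)\log_{3/2}\log p}{h+2}-O(1)$$
of them between $\mathbb R^L$ and $\mathbb R^{p-1}$. For large $h$, the total height exceeds $(1-\epsilon)\log_{3/2}\log p$. The factor $4^rk^5$ is polylogarithmic, so (S.9) equals $1$. $\square$

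*Proof of (a).* Fix a large $h$. Put $T=\lceil10\log\log p\rceil$ and $\xi=\lambda/T$. We may assume that $\lambda$ is small, since the error never exceeds $2$.

*A reduction step.* Run the first $h$ rounds of the $(h+1)$-round Algorithm 1 on the projection to a $d$-dimensional subspace. By (S.4) with $j=2$, the outlier second moment on that subspace then has at most
$$\varphi(d)=\lceil\Lambda^{C}d^{(2/3)^{h-1}}\rceil$$
eigenvalues above $2$. Further trimming preserves this property.

Put $d_0=p$ and $d_j=T\varphi(d_{j-1})$. Stop at the first index $R$ with $d_R\le T^{C'}$, for a large constant $C'$. Until then $d_j\le d_{j-1}^{(2/3)^{h-2}}$, so
$$R\le1+\frac{\log_{3/2}\log p}{h-2}.$$
Let $m_0(t)=p$, and $m_j(t)=t\varphi(d_{j-1})$ for $j\ge1$.

*Running all scales together.* Start by trimming by $\|z\|^2$. Let $\Sigma_t=\int_Kzz^\top dQ$, where $K$ is the set retained after $t$ phases. Phase $t+1$ uses one round to find a matrix $M$ with $\Sigma_t\preceq M\preceq\Sigma_t+I/T$. It then runs the reduction step on the top $m_{j-1}(t)$-dimensional eigenspace of $M$, for all $1\le j\le R$ in parallel, and intersects the retained sets. Our choice of $\xi$ makes the total inlier loss small enough for these estimates.

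Let $a_j(t)$ be the larger of $12h$ and the $(m_j(t)+1)$st largest eigenvalue of $\Sigma_t$, with $a_0(t)=12h$. We claim that
$$a_j(t+1)\le a_{j-1}(t)+\frac1T+\min\Big\{2,\frac{a_j(t)-a_{j-1}(t)}{6h}\Big\}.\tag{S.11}$$

Let $V$ be the eigenspace used for $j$. Put $a=a_{j-1}(t)+1/T$ and $b=a_j(t)+1/T\ge a$. There is a subspace $V'\subseteq V$ of codimension at most $m_j(t+1)$ on which $M\le b$ and $\Sigma_{t+1}\le2$ as quadratic forms. On $V'\oplus V^\perp$, factor $\Sigma_{t+1}$ as $[F_1\ F_2]^\top[F_1\ F_2]$.

The matrix $M$ dominates $\Sigma_{t+1}$, preserves $V$, and is at most $a$ on $V^\perp$. Hence $F_1F_1^\top/b+F_2F_2^\top/a\preceq I$. Together with $F_1F_1^\top\preceq2I$, this gives
$$F_1F_1^\top+F_2F_2^\top\preceq\big(a+2(1-a/b)\big)I,$$
which proves (S.11).

It follows by induction that
$$a_j(t)\le12h+t/T+2h\,e^{j/h-(t-j)}\qquad(j\le t\le T).$$
For $t=j$, use the first term of the minimum and $j\le he^{j/h}$. For $t>j$, use the second term and $e^{-1/h}+e/(6h)\le1$. After $\lceil(1+1/h)R\rceil$ phases we thus have $a_R\le15h$.

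*The remaining subspace.* One more round gives the trimmed correlation $\hat m$ and a subspace $V$ of dimension at most $d_R$, with outlier second moment at most $16h$ on $V^\perp$. By Cauchy–Schwarz, the part of $\hat m-\eta\beta^*$ in $V^\perp$ has norm $O(\lambda)$. So $\beta^*$ is within $C\lambda$ of $\bar V=V+\operatorname{span}(\hat m)$. Let $\bar\beta$ be its normalized projection on $\bar V$.

In a last round, query $\operatorname{sign}\langle w,z\rangle$ for all $w$ in a $\lambda$-net of the unit sphere of $\bar V$. The net has $p^{o(1)}$ points. The inlier expectation is odd in $t=\langle w,\beta^*\rangle$. For $t\ge0$ it equals
$$\mathbb E\Big[|\theta(G)|\Big(2\Phi\big(|G|t/\sqrt{1-t^2}\big)-1\Big)\Big]\ge c_\theta t,$$
where $\Phi$ is the normal distribution function.

Select the net points whose answers exceed $2\lambda$. All of them have positive inner product with $\bar\beta$. Linear programming therefore finds a unit vector $\hat\beta\in\bar V$ with the same property. If $\|\hat\beta-\bar\beta\|>C\lambda$, a net point near the direction of $\bar\beta-\hat\beta$ would be selected and would have negative inner product with $\hat\beta$. Hence the error is $O(\lambda)$.

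The number of rounds is $(h+1)\lceil(1+1/h)R\rceil+2$, which is as claimed when $h$ is large. $\square$

## 9 Proof of Corollary 2

*Proof.* A user's message $w$ has a density $\phi_w(z)\in[0,1]$ with respect to a measure that does not depend on $z$. This measure has total mass at most $e^\varepsilon$ in the private model and $2^B$ in the $B$-bit model.

Generate the messages of round $i$ from the probability measure $D_i$ of Section 7. Apply invisibility to each $\phi_w$ and integrate over $w$. The expected total variation between a simulated message and a true one, given the simulated history, is negligible. Coupling the $n$ messages successively makes the two transcripts agree with probability $1-o(1)$. The rest of the lower bound is unchanged.

For the upper bound, answer each query by randomized response on $O_\varepsilon(N^2\log(200rN))$ fresh users, as in [16]. $\square$

## 10 Proof of Corollary 3

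*Proof.* For the lower bound, take $\mu=(0,\varsigma\rho u)$ with $\rho\le1$. The inlier density is $1+af(\varsigma\langle u,z'\rangle)$, where $f$ has mean zero and variance one, and $a=(e^{\rho^2}-1)^{1/2}\le2\rho$. The argument of Section 7 applies.

For the upper bound, $dP/d\gamma$ has bounded moments of every fixed order, so trimming still barely affects the inliers. The only change is that $\int H_j\,dP=\mu^{\otimes j}$.

In round $t\ge2$, the current trimmed mean $\hat\mu$, projected on the unit ball, has error $\lesssim\lambda\sqrt\omega$. Subtracting $\hat\mu^{\otimes2i}/\lambda$ from $\hat T_{2i}$ leaves an error $\lesssim\sqrt\omega$, which Lemma S.2 permits.

In round 1, the polynomial of Step 3 gains a nonnegative term with Gaussian mean $\lesssim\|\mu\|^2p^{n_2/2-1}/\lambda$. This is harmless if $\lambda\ge1/p$. Otherwise, translate the moments already obtained by the first trimmed mean. This takes no extra round and makes $\|\mu\|\lesssim\lambda\sqrt p$, so the term is again harmless. $\square$
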